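# The price of superposition in model distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà [BA24] showed how to distill a neural network into a decision tree when every node of the tree is an exact linear function of the network's representation. A network that stores features in superposition meets this condition only up to some error. We determine how far the result extends when an $m$-dimensional representation gives every node to within additive error $\eta$.

With the other parameters polynomial in $m$, distillation takes polynomial time for $\eta=O(m^{-1/2})$, time $m^{\Theta(\log m)}$ for $\eta=m^{-\alpha}$ with $0<\alpha<1/2$, and time $m^{\Theta(\log^2 m)}$ for constant $\eta\le 1/4$. One formula gives the exponent, up to a constant factor, for all $(\log m)^6/\sqrt m\le\eta\le 1/4$. The lower bounds assume the randomized Exponential Time Hypothesis and allow full access to the weights. They rest on an unconditional, tight bound on the number of conjunctions true at one input that a representation can approximate.

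## 1 Introduction

This paper concerns the extraction of a small decision tree from a neural network that computes one. The task is NP-hard in general [KST23]. Boix-Adserà [BA24] avoids this hardness through the *linear representation hypothesis* (LRH): for each node of the tree, the conjunction saying that the input reaches that node is a bounded-norm linear function of the network's representation $\varphi(x)\in\mathbb R^m$. Under the LRH, his Theorem 3.6 distills a tree of size $s$ and depth $r$, on any distribution, in time polynomial in $2^r$ and the other parameters.

That theorem assumes that the linear probes are exact. The appendix of [BA24] regards an approximate hypothesis as more natural and suggests that the guarantee extends to it, without quantifying the error allowed. The difference matters because error permits *superposition* [E+22]: an $m$-dimensional representation can approximate far more than $m$ linearly independent features. The nodes of the tree may then be hidden among many other conjunctions that the probes read equally well. This raises two questions.

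1. *How many candidate nodes can a representation hold at a given probe error?*
2. *How does the time needed to distill grow with that error?*

### 1.1 Contributions

Call a function $g$ *$\eta$-represented* if some $w$ satisfies $|w\cdot\varphi(x)-g(x)|\le\eta$ for all $x$. For $0\le\eta\le1/4$, both answers are governed by

$$\kappa=\kappa(m,\eta)=L+\frac{L^2}{\log(1/\eta)},\qquad\text{where } L=\log(2+\eta^2m).\tag{1.1}$$

- **A tight packing bound.** On $\{0,1\}^d$, at most $m(d+1)^{O(\kappa)}$ conjunctions that are true at a given input can be $\eta$-represented (Section 3). For $\eta\ge(\log m)^6/\sqrt m$, we construct an efficiently computable representation with $d\le m$ that holds $m^{\Omega(\kappa)}$ of them (Section 4).
- **A tight runtime bound.** Distillation is possible in time $(d+1)^{O(\kappa)}$ times a polynomial, at any depth (Section 3). In the same range of $\eta$ as above, no algorithm improves the exponent by more than a constant factor (Section 5.1).
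- **Exponential dependence on depth.** It is asked in [BA24, Section 6] whether the factor $2^{O(r)}$ can be made polynomial. It can if $\eta=O(m^{-1/2})$. For any constant $\eta>0$, Gap-ETH implies that $2^{\Omega(r)}$ is necessary, even if the output may be larger than the true tree by any constant factor (Section 5.2).

> **Informal Theorem 1.1.** Assume the randomized ETH, and let all other parameters be polynomial in $m$. The time needed to distill a size-$s$ tree with $\eta$-represented nodes into an explicit size-$s$ tree is as follows.

| Probe error $\eta$ | Time |
|---|---|
| $O(m^{-1/2})$ | $\mathrm{poly}(m)$ |
| $(\log m)^{C}/\sqrt m$, fixed $C\ge6$ | $m^{\Theta(\log\log m)}$ |
| $m^{-\alpha}$, fixed $0<\alpha<1/2$ | $m^{\Theta(\log m)}$ |
| constant in $(0,1/4]$ | $m^{\Theta(\log^2m)}$ |

*Remark 1.2 (Where the exponent comes from).* Consider a path that reads $N$ variables in order, skips $k$ of them, and sees only zeros. It tests whether the ones of the input lie inside the skipped set. A polynomial of degree $O(\sqrt k)$ approximates this test to constant error. We use it to fit all $\binom Nk$ tests into $2^{O(\sqrt k)}\,\mathrm{polylog}(N)$ dimensions. A representation of dimension $m$ can therefore hide $k=\Theta(\log^2m)$ skipped variables. We arrange that the variables worth skipping form an independent set in a given graph.

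### 1.2 Related work

**Distillation under the LRH.** The closest work is [BA24]. We keep its plan of listing candidate nodes and then assembling a tree by dynamic programming [GLR99, MR02]. Its packing bound (Lemma 3.8) requires mean-square error $2^{-k-2}$ on conjunctions of $k$ literals, so it does not apply to deep nodes at the error levels in our table. Le and Weber [LW26] extend the approach to local-iteration graph algorithms.

**Superposition.** Our notion of error is the $\varepsilon$-linear representation of Hänni, Mendel, Vaintrob and Chan [HMVC24], who use random neurons to represent many ANDs of sparse inputs. Garg, Kleinberg and Peng [GKP26] use the same notion to give nearly tight capacity bounds for linearly encoded sparse features. Their lower bound combines Turán's theorem with Alon's bound on the rank of perturbed identity matrices [Alo09]. Here the encoder is arbitrary and the probes must be accurate on the whole cube.

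**Approximate rank.** The matrix of all conjunctions on $k$ variables has approximate rank $2^{\Omega(\sqrt k)}$ [Raz03, KS10]. With the Sauer–Shelah lemma, this gives our packing upper bound for constant $\eta$. To obtain the dependence on $\eta^2m$, we prove a block-diagonal Sauer–Shelah lemma and combine it with Sherstov's pattern matrix method [She11]. Our construction draws on random features for polynomial kernels [KK12] and on rank reduction by random projection [LS09].

**Learning decision trees.** Koch, Strassle and Tan proved that properly learning decision trees with queries is NP-hard [KST23], even within any constant factor in size [KST24]. We use their edge-indicator function. The new step is to supply a representation of the nodes of a small tree without knowing that tree. A restriction on output size is needed for our tight bound, since much larger trees can be found in time $d^{O(\log s)}$ [EH89].

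### 1.3 Notation

Logarithms are base 2, and $\log(1/0)=\infty$. We write $[n]=\{1,\dots,n\}$. The *size* of a tree is its number of leaves, and no path queries a variable twice. We identify each node, including each leaf, with the conjunction of the answers leading to it. The minimum size of a vertex cover of a graph $G$ is $\mathrm{vc}(G)$.

## 2 Distillation from approximate representations

A *network* specifies a classifier $f:\{0,1\}^d\to\{0,1\}$ and a representation $\varphi:\{0,1\}^d\to\mathbb Q^m$. Both can be evaluated in time polynomial in the network's description length.

> **Definition 2.1.** Let $\mathcal T_{s,r}$ be the class of explicit decision trees of size at most $s$ and depth at most $r$. Let $\mathcal F^\eta_{s,r}$ be the class of networks whose classifier is computed by some $T\in\mathcal T_{s,r}$ all of whose nodes are $\eta$-represented by $\varphi$.

Following [BA24], an algorithm *$(\epsilon,\delta)$-distills* $\mathcal F^\eta_{s,r}$ into a class $\mathcal G$ if the following holds for every network in $\mathcal F^\eta_{s,r}$ and every distribution $\mathcal D$. Given the network, the parameters and samples from $\mathcal D$, with probability at least $1-\delta$ it outputs $g\in\mathcal G$ with $\Pr_{\mathcal D}[g\ne f]\le\epsilon$.

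The source also imposes norm bounds $\|w\|\le\tau$ and $\|\varphi(x)\|\le B$. Our algorithm needs neither, and our hard instances have $\tau,B\le\sqrt m$.

*Remark 2.2 (Relation to the approximate LRH).* Definition A.1 of [BA24] asks for small mean-square error under a distribution. The minimax theorem gives
$$\max_{\mathcal D}\min_{\|w\|\le\tau}\mathbb E_{\mathcal D}(w\cdot\varphi-g)^2=\min_{\|w\|\le\tau}\max_x\,(w\cdot\varphi(x)-g(x))^2 .$$
So our hypothesis is that definition, with error $\eta^2$, required for every distribution. In particular, our lower bounds also hold under that definition.

**Hardness assumptions.** The *randomized ETH* says that for some $c_0>0$, no bounded-error algorithm decides 3-SAT instances with $M$ clauses in time $2^{c_0M}$. This form follows from the usual one by sparsification [IPZ01].

We use the randomized *Gap-ETH* [Din16, MR17] through a standard consequence, obtained from the linear-size reductions of [PY91]. There are constants $\Delta$ and $\beta,c_0\in(0,1)$ such that no bounded-error algorithm running in time $2^{c_0N}$ distinguishes $\mathrm{vc}(G)\le h$ from $\mathrm{vc}(G)\ge h+\beta N$, given $h\le N$ and an $N$-vertex graph $G$ of maximum degree at most $\Delta$.

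**Approximate degree.** Let $\deg_\theta(K)$ be the least degree of a real polynomial that is within $\theta$ of $\mathrm{AND}$ everywhere on $\{0,1\}^K$.

> **Proposition 2.3** ([BCWZ99]; see [dW08, Theorem 1]). For $2^{-K}\le\theta\le1/3$, we have $\deg_\theta(K)=\Theta(\sqrt{K\log(1/\theta)})$.

Since $\deg_\theta(K)\le K$, the upper bound also holds for smaller $\theta$. By symmetrization, there is a univariate polynomial $p$ of degree at most $\deg_\theta(K)$ with
$$|p(v)-\mathbf 1(v=0)|\le\theta\qquad\text{for }v=0,1,\dots,K.\tag{2.1}$$

## 3 Few conjunctions can be represented at any one input

The total number of represented conjunctions can be exponential. For example, random sign vectors of dimension $O(d/\eta^2)$ represent all $2^d$ conjunctions of $d$ literals. We therefore count the conjunctions that are true at one input, which suffices for distillation.

> **Theorem 3.1 (Packing bound).** Let $\varphi:\{0,1\}^d\to\mathbb R^m$ and $0\le\eta\le1/4$. For every $x$, at most $m(d+1)^{O(\kappa)}$ conjunctions that are true at $x$ are $\eta$-represented.

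> **Theorem 3.2 (Distillation algorithm).** For $0\le\eta\le1/4$, the class $\mathcal F^\eta_{s,r}$ can be $(\epsilon,\delta)$-distilled into $\mathcal T_{s,r}$ with $O((s\log(d+1)+\log(1/\delta))/\epsilon)$ samples. The time is $(d+1)^{O(\kappa)}$ times a polynomial in $m,s,1/\epsilon,\log(1/\delta)$ and the input length.

The proofs use two lemmas. Let $C_k$ be the matrix indexed by $P,P'\subseteq[k]$ with entries $\mathbf 1(P'\subseteq P)$. The first lemma finds many non-interacting copies of $C_k$ in any large set family.

> **Lemma 3.3 (Block-diagonal Sauer–Shelah lemma).** Let $d,k,m\ge1$ and $\Phi=128\,m(d+1)^{2k+4}$. Given a family $\mathcal A$ of $\Phi$ distinct subsets of $[d]$, one can find in time $\mathrm{poly}(\Phi)$ sets $A_{i,P}\in\mathcal A$ and $Z_{i,P}\subseteq[d]$, for $i\in[m]$ and $P\subseteq[k]$, such that
> $$Z_{j,P'}\subseteq A_{i,P}\iff i=j\text{ and }P'\subseteq P.$$

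*Proof.* Put
$$q=(d+1)^k,\qquad Q=4(d+1)q,\qquad H=(2dQ+1)m,\qquad n_0=4(d+1)H,$$
so that $n_0Q\le\Phi$. At stage $t$ we hold disjoint *blocks*, each consisting of $Q$ members of $\mathcal A$. Each block has a *core*, which is a $t$-element set contained in all its members. At stage 0 we take any $n_0$ disjoint blocks, with empty cores.

To form the blocks of stage $t+1$, repeat the following for as long as possible. Find a stage-$t$ core $Z$, an element $z\notin Z$, and $Q$ unused members of the stage-$t$ blocks that all contain $Z\cup\{z\}$. Make these members a new block with core $Z\cup\{z\}$.

Call the members that remain unused *leftover*. Each stage-$t$ core is contained in at most $1+d(Q-1)\le dQ$ leftover sets. Call a stage-$t$ block *rich* if at least $q$ of its members are leftover.

If fewer than $H$ blocks are rich, there are at most $HQ+n_0q=2HQ$ leftover sets, so the number of blocks falls by at most $2H$. This cannot happen at all of the stages $0,\dots,d$, because a block with a core of size $d+1$ would survive. So some stage has at least $H$ rich blocks.

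At that stage, draw an arc from one rich block to another if the core of the first is contained in a leftover member of the second. Out-degrees are at most $dQ$, so every induced subgraph has a vertex with at most $2dQ$ neighbours. Greedy selection gives $H/(2dQ+1)=m$ pairwise non-adjacent rich blocks. Call their cores $Z_1,\dots,Z_m$.

The $i$th of these blocks has at least $q>\sum_{a<k}\binom da$ leftover members. By the Sauer–Shelah lemma [Sau72], they shatter a $k$-element set $J_i$, which we find by exhaustive search. Identify $J_i$ with $[k]$. Let $A_{i,P}$ be a leftover member of the block whose intersection with $J_i$ is $P$, and let $Z_{i,P}=Z_i\cup P$. The claim holds for $i=j$ by construction, and for $i\ne j$ by non-adjacency. ∎

The second lemma says that these copies do not fit in $m$ dimensions. It is proved in Appendix A.1.

> **Lemma 3.4 (Rank bound).** There is an absolute constant $b\in\mathbb N$ such that, for $0\le\eta\le1/4$ and $k=2b(\lceil\kappa\rceil+1)$, no matrix of rank at most $m$ is entrywise within $\eta$ of $I_m\otimes C_k$.

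### 3.1 Proof of Theorems 3.1 and 3.2

Take $k$ from Lemma 3.4 and $\Phi=m(d+1)^{O(\kappa)}$ from Lemma 3.3. Fix an input $x$. For $A\subseteq[d]$, let $g_A$ be the conjunction that requires agreement with $x$ outside $A$. These are all the conjunctions true at $x$. If $x^Z$ denotes $x$ with the coordinates in $Z$ flipped, then $g_A(x^Z)=\mathbf 1(Z\subseteq A)$.

**Pruning.** Given $\Phi$ distinct sets $A$, apply Lemma 3.3. For each $(i,P)$, test by linear programming whether some $w$ satisfies
$$\big|w\cdot\varphi(x^{Z_{j,P'}})-\mathbf 1(Z_{j,P'}\subseteq A_{i,P})\big|\le\eta\qquad\text{for all }j,P'.$$
If all these programs were feasible, their solutions would give a matrix of rank at most $m$ within $\eta$ of $I_m\otimes C_k$. So one is infeasible, and its conjunction is not $\eta$-represented. This proves Theorem 3.1. It also lets us shorten any list to fewer than $\Phi$ sets without losing a represented conjunction.

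**Phase 1: list the candidates.** Draw the samples and label them with $f$. For each sample $x$, start from the list $\{[d]\}$ and repeat the following $d$ times. Replace each set $A$ by all the sets $A\setminus\{i\}$ with $i\in A$, remove duplicates, and prune to fewer than $\Phi$ sets.

Call a conjunction a *candidate* if it appears in any of these lists. By induction on depth, every node of the true tree $T$ that is reached by a sample is a candidate.

**Phase 2: assemble the tree.** For a conjunction $S$, set $\mathrm{opt}(S)=1$ if no two samples satisfying $S$ have different labels. Otherwise, if $S$ is a candidate with fewer than $r$ literals, set
$$\mathrm{opt}(S)=\min_i\,[\mathrm{opt}(S\wedge x_i)+\mathrm{opt}(S\wedge\neg x_i)],$$
where $i$ ranges over the variables not in $S$. In the remaining case set $\mathrm{opt}(S)=\infty$.

By induction from the leaves, for each node $S$ of $T$ the value $\mathrm{opt}(S)$ is at most the size of the subtree at $S$. The recursion therefore yields a tree in $\mathcal T_{s,r}$ that is consistent with the samples. It visits only candidates and their children, which gives the time bound. Since $|\mathcal T_{s,r}|\le(d+3)^{2s}$, a union bound shows that, with probability at least $1-\delta$, every consistent tree has error at most $\epsilon$. ∎

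## 4 A representation that attains the packing bound

We now build a representation that holds all paths which read their variables in order, apart from a few skipped ones.

Let $N,\ell\ge2$ and $1\le k\le N$. An input is a pair $(x,y)$ with $x\in\{0,1\}^N$ and $y\in\{0,1\}^{N\times\ell}$. Let $\rho_u$ be the number of leading ones in the row $y_u$.

> **Definition 4.1.** A function of $(x,y)$ is *$k$-admissible* if it is the indicator of the event
> $$x_i=\mathbf 1(i\in Y)\text{ for all }i\in[j]\setminus A,\qquad\text{and}\qquad\rho_u\in I_u\text{ for all }u\in Y,$$
> for some $0\le j\le N$, some $A\subseteq[N]$ with $|A|\le k$, some $Y\subseteq[j]\setminus A$ with $|Y|\le3$, and some intervals $I_u\subseteq\{0,\dots,\ell\}$.

The main case of the next theorem is $t=1$. Larger $t$ is used only in Theorem 5.3(b).

> **Theorem 4.2 (Construction).** For every integer $t\ge1$ there is a constant $C(t)$ with the following property. Let $0<\eta\le1/4$, $D=\deg_{\eta/(6t)}(k+3)$ and $\Lambda=\log(N\ell)$. Suppose that
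> $$\eta^2m\ge\Lambda^{10t+1}\,2^{C(t)D}.\tag{4.1}$$
> Then in time $\mathrm{poly}(m,N,\ell)$ one can sample a Boolean circuit $\varphi$, with $t$ pairs $(x,y)$ as input and $m-1$ output bits, such that the following holds with probability at least $0.9$. Every product of $t$ $k$-admissible functions, one on each pair, is $\eta$-represented by $\varphi$ with a probe of norm at most $\sqrt m$.

> **Corollary 4.3 (Theorem 3.1 is tight).** There is an absolute constant $c_1>0$ such that the following holds for all large $m$ and all $(\log m)^6/\sqrt m\le\eta\le1/4$. Condition (4.1) is satisfied with $t=1$ whenever $k\le c_1\kappa$ and $N\ell\le m$. Consequently, some $\varphi:\{0,1\}^d\to\{0,1\}^m$ with $d\le m$ $\eta$-represents $m^{\Omega(\kappa)}$ conjunctions that are true at $0$.

*Proof of Corollary 4.3.* We have $\Lambda^{11}\le(\eta^2m)^{11/12}$ and $\log(\eta^2m)\ge L/2$. So it suffices to show $D\le L/(24C(1))$. Since $\kappa\to\infty$, we have $k+3\le2c_1\kappa$ for large $m$.

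If $L\le\log(1/\eta)$, then $\kappa\le2L$ and $D\le k+3\le4c_1L$. Otherwise $\kappa\le2L^2/\log(1/\eta)$, and Proposition 2.3 gives $D=O(\sqrt{c_1}\,L)$. A small enough $c_1$ handles both cases.

For the last claim take $\ell=2$, $N=\lfloor m/3\rfloor$, $k=\lfloor c_1\kappa\rfloor$, $j=N$ and $Y=\emptyset$. Since $k=O(\log^2m)$, there are $\binom Nk=m^{\Omega(\kappa)}$ choices of $A$. ∎

### 4.1 Proof of Theorem 4.2

We first design one random neuron from which every admissible function can be estimated. We then take independent copies of it.

**Random neurons.** A *random neuron* is a random function $\xi$ from inputs to $\{-1,0,1\}$. It *reads* a function $g$ with *weight* $W$ if there is a real random variable $w$, on the same probability space, such that $\mathbb Ew^2\le W^2$ and $\mathbb E[w\xi]=g$ at every input. The variable $w$ may depend on $g$, and we never need to compute it. We use three rules.

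1. *Products.* A product of independent neurons reads the product of functions that they read, and the weights multiply.
2. *Sums.* Suppose that $\xi_i$ reads $g_i$ with weight $W_i$, for $i\in[n]$. Then $\xi_i$ with a uniformly random index $i$ reads $\sum_ic_ig_i$ with weight $n\max_i|c_i|W_i$. Indeed, take $w=nc_iw_i$.
3. *Intersections.* Suppose that each input determines a set $F$ of exactly $h\ge1$ tokens from a fixed universe. Give each token $a$ an independent random sign $\sigma_a$, and put $\xi=\operatorname{sign}(\sum_{a\in F}\sigma_a)$. Then for every token set $U$, the neuron $\xi$ reads $|F\cap U|$ with weight $\sqrt{3h|U|}$.

To verify the third rule, note that $\mathbb E[\sigma_a\xi]=0$ for $a\notin F$. For $a\in F$, symmetry gives $\mathbb E[\sigma_a\xi]=\mu$, where $\mu=\mathbb E|\sum_{a\in F}\sigma_a|/h$. The sum has second moment $h$ and fourth moment at most $3h^2$, so Hölder's inequality gives $\mu\ge1/\sqrt{3h}$. Take $w=\mu^{-1}\sum_{a\in U}\sigma_a$.

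**Step 1: decompose an admissible function.** Put $K=k+3$ and $\theta=\eta/(6t)$. For $1\le i\le K+1$, let $z_i$ be the position of the $i$th one of $x$, or $N+i$ if $x$ has fewer than $i$ ones. Let $z_0=0$ and $Z_h=\{z_1,\dots,z_h\}$.

Let $g$ be admissible, and put $U=A\cup Y$. If $g=1$, then $x$ has at most $|U|\le K$ ones in $[j]$. Splitting according to their number gives
$$g=\sum_{h=0}^K\pi_h\,\mathbf 1(Z_h\subseteq U),\qquad \pi_h=\mathbf 1(z_h\le j)\,\mathbf 1(z_{h+1}>j)\prod_{u\in Y}\mathbf 1(u\in Z_K,\ \rho_u\in I_u).$$
At most one $\pi_h$ is nonzero at any input.

Put $a_h=|Z_h\cap U|/K$, so that $|Z_h\setminus U|=h-Ka_h$. With $p$ as in (2.1), the function
$$\tilde g=\sum_{h=0}^K\pi_h\,p(h-Ka_h)\tag{4.2}$$
is within $\theta$ of $g$ everywhere.

**Step 2: read the factors.** By rule 3 with $F=Z_h$, the function $a_h$ is read with weight $\sqrt3$. (For $h=0$ it is identically zero.)

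For $\pi_h$, give each input the following tokens:

- $(\mathrm{position},i,J)$ for each $i\in[K+1]$ and each dyadic interval $J$ containing $z_i$;
- $(\mathrm{row},u,J)$ for each $u\in Z_K\cap[N]$ and each dyadic interval $J$ containing $\rho_u$;
- one token common to all inputs.

Only $O(\Lambda)$ dyadic scales are needed. Pad with dummy tokens so that every input has the same number $O(K\Lambda)$ of tokens.

Every interval is a disjoint union of $O(\Lambda)$ dyadic intervals. Hence each indicator in $\pi_h$, and also the constant 1, is the size of the intersection of the input's tokens with a fixed set of $O(\Lambda)$ tokens. We can write $\pi_h$ as a product of exactly five such factors. By rules 1 and 3, it is read with weight $O(\sqrt K\Lambda)^5$.

**Step 3: bound the coefficients.** Interpolate $p$ at the points $v_i=i\lfloor K/D\rfloor$ for $0\le i\le D$. This gives
$$p(h-Ka)=\sum_{i=0}^Dp(v_i)\prod_{i'\ne i}\frac{h-v_{i'}-Ka}{v_i-v_{i'}}.$$
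Here $|p(v_i)|\le2$. As a polynomial in $a$, each numerator has coefficients of total absolute value at most $2K$. The product of the denominators has absolute value at least $(K/(2D))^D\,i!\,(D-i)!$. So the coefficients of $p(h-Ka)$ have total absolute value at most
$$2(4D)^D\,2^D/D!\le2(8e)^D.$$

Expand (4.2) into the $(K+1)(D+1)$ terms $\pi_ha_h^i$ and apply rules 1 and 2. We obtain a single random neuron, whose distribution does not depend on $g$, that reads every $\tilde g$ with weight $\mathrm{poly}(K)\,\Lambda^52^{O(D)}$. Since $D=\Omega(\sqrt K)$, this weight is $\Lambda^52^{O(D)}$.

Multiply $t$ independent such neurons, one for each pair, to obtain $\xi$. It reads each product $\tilde g_1\cdots\tilde g_t$ with weight $W=\Lambda^{5t}2^{O(tD)}$. That product is within $(1+\theta)^t-1\le\eta/3$ of $g_1\cdots g_t$. The token universes have polynomial size, so a circuit for $\xi$ can be sampled in time $\mathrm{poly}(N,\ell)$.

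**Step 4: take independent copies.** Draw $m'=\lfloor(m-1)/2\rfloor$ independent copies $\xi_i$ of $\xi$. Fix a product of admissible functions, and let $w_i$ be its reading variables. Let $\bar w_i=w_i\mathbf 1(|w_i|\le3W^2/\eta)$. This truncation changes $\mathbb E[w_i\xi_i]$ by at most $\eta/3$. At any fixed input, Bernstein's inequality gives
$$\Pr\Big[\Big|\frac1{m'}\sum_i\bar w_i\xi_i-\mathbb E[\bar w_1\xi_1]\Big|>\frac\eta3\Big]\le2\exp\Big(-\frac{m'\eta^2}{36W^2}\Big).$$

The neurons see each pair only through $z_1,\dots,z_{K+1}$ and the values $\rho_u$ for $u\in Z_K\cap[N]$. So there are only $2^{O(tK\Lambda)}$ classes of inputs to consider. There are also $2^{O(tK\Lambda)}$ products of admissible functions. For a large enough $C(t)$, condition (4.1) makes the union bound over both at most $0.1$. Outside that event, the three errors sum to at most $\eta$.

Let $\varphi$ list the bits $\mathbf 1(\xi_i=1)$ and $\mathbf 1(\xi_i=-1)$, padded with a zero if necessary. The probe has entries $\pm\bar w_i/m'$. By (4.1) these have absolute value at most 1, so the probe has norm at most $\sqrt m$. ∎

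## 5 Computational lower bounds

A large number of candidates does not by itself make distillation hard. We now show that choosing among them can encode a hard problem.

For a graph $G=([N],E)$ with $E\ne\emptyset$, let $f_G(x,y)=1$ if and only if $x$ is the indicator vector of an edge $\{u,v\}$ and the rows $y_u,y_v$ are all ones. This is the amplified edge indicator of [KST23].

For an edge $e$, let $p_e$ be the input in which $x$ indicates $e$, the two rows of $e$ are all ones, and all other rows are zero. To sample from the distribution $\mathcal D_G$, choose $e=\{u,v\}\in E$ and $i\in[\ell]$ uniformly. Then output, with equal probability, $p_e$ itself, $p_e$ with $y_{u,i}$ flipped, or $p_e$ with $y_{v,i}$ flipped.

> **Lemma 5.1.** Let $X=N(N+|E|+2)$.
>
> (a) If $A$ is an independent set with $|A|\le k$, then $f_G$ has a tree of size at most $\ell(|E|+N-|A|)+X$ and depth at most $N+2\ell$ whose nodes are all $k$-admissible.
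>
> (b) Every tree with error at most $\epsilon$ for $f_G$ under $\mathcal D_G$ has size greater than $\ell(|E|+\mathrm{vc}(G)-6\epsilon|E|)$.

The size estimates are essentially those of [KST23]. Appendix A.2 gives a full proof, since we also need admissibility.

**The form of the reductions.** We sample $\varphi$ from Theorem 4.2 and append the classifier as its $m$th coordinate. We convert the circuit into a ReLU network of polynomially related size, whose last hidden layer is this representation. Thus $\tau,B\le\sqrt m$. We run the distiller with $\delta=1/3$, stopping it at its time bound. We then compute the size and the exact error of its output, and accept if both are as required.

On yes-instances, the network will lie in the source class with probability at least $0.9$, so we accept with probability at least $0.6$. On no-instances, no acceptable tree will exist, so we always reject.

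### 5.1 The exponent of the algorithm is optimal

> **Theorem 5.2.** Assume the randomized ETH. There is a constant $c>0$ with the following property. Let $\eta=\eta(m)$ be non-increasing and computable in time $\mathrm{poly}(m)$, with $(\log m)^6/\sqrt m\le\eta\le1/4$ for all large $m$. Then no algorithm $(\epsilon,1/3)$-distills $\mathcal F^\eta_{s,r}$ into $\mathcal T_{s,\infty}$ in time $m^{c\kappa(m,\eta)}$ for all large $m$.
>
> This holds even for networks of size $\mathrm{poly}(m)$ with $d,s,1/\epsilon\le m$ and $\tau,B\le\sqrt m$.

*Proof.* Write $\kappa(m)=\kappa(m,\eta(m))$. It tends to infinity and is $O(\log^2m)$. Since $\eta$ is non-increasing, doubling $m$ raises $L$ by at most 1, and so $\kappa(2m)\le4\kappa(m)$. For large $m$, compute an integer $k(m)$ between $c_1\kappa(m)/2$ and $c_1\kappa(m)$.

Given a 3-CNF with $M$ clauses, where $M$ is large, let $m$ be the least power of two for which $k(m)$ is defined and $k(m)\log m\ge20M$. Put $k=k(m)$. By minimality,
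$$\kappa(m)\log m=O(M)\tag{5.1}$$
with an absolute constant. In particular, $m=2^{o(M)}$.

We use the standard grouping reduction to independent set. Split the clauses into $k$ groups of at most $\lceil M/k\rceil$ clauses. For each group, create a vertex for every assignment to its variables that satisfies it. Join two vertices if they disagree on a variable. The resulting graph $G$ has an independent set of size $k$ exactly when the formula is satisfiable. Its number of vertices is
$$N\le k\,8^{\lceil M/k\rceil}\le8k\,m^{3/20}\le m^{1/6}.$$
If $N<k$ or $E=\emptyset$, we answer directly. Otherwise set
$$\ell=2X,\qquad s=\ell(|E|+N-k)+X,\qquad r=N+2\ell,\qquad\epsilon=\frac1{12|E|}.$$
Then $d=N(\ell+1)$, $s$ and $1/\epsilon$ are all $O(N^5)$, and hence at most $m$. By Corollary 4.3, Theorem 4.2 applies with $t=1$. Run the reduction on $f_G$ and $\mathcal D_G$.

If the formula is satisfiable, Lemma 5.1(a) gives a tree in $\mathcal T_{s,r}$ with $k$-admissible nodes. So the network lies in $\mathcal F^\eta_{s,r}$ with probability at least $0.9$.

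If it is unsatisfiable, then $\mathrm{vc}(G)\ge N-k+1$. By Lemma 5.1(b), every tree with error at most $\epsilon$ has size greater than $\ell(|E|+N-k+\tfrac12)=s$.

By (5.1), the whole procedure takes time $2^{O(cM)+o(M)}$. For small $c$, this contradicts the randomized ETH. ∎

**Significance of this result.** Theorems 3.2 and 5.2 together prove Informal Theorem 1.1. Even probes that are accurate to $m^{-0.49}$ on every input do not suffice for polynomial-time distillation. Up to a polylogarithmic factor, tractability ends at $\eta=m^{-1/2}$, which is the typical inner product of two random unit vectors in $\mathbb R^m$.

### 5.2 Constant probe error forces exponential time in the depth

Theorem 5.2 asks for a tree no larger than the true one, and for inverse-polynomial $\epsilon$. For constant $\eta$, superpolynomial hardness survives when these demands are relaxed. Let $n$ denote the maximum of $d,m,s,\tau,B,1/\epsilon$ and the description length of the network.

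> **Theorem 5.3.** Assume the randomized Gap-ETH. There are constants $\epsilon_0,\gamma>0$ such that, for every fixed $\eta\in(0,1/4]$ and $C\ge1$, there is $c>0$ for which neither task below can be done in time $2^{cr}n^{c\log n}$ for all large $n$.
>
> (a) $(\epsilon_0,1/3)$-distill $\mathcal F^\eta_{s,r}$ into $\mathcal T_{(1+\gamma)s,\infty}$.
>
> (b) Given $\epsilon$, $(\epsilon,1/3)$-distill $\mathcal F^\eta_{s,r}$ into $\mathcal T_{Cs,\infty}$.
>
> In particular, neither can be done in time $2^{o(r)}\mathrm{poly}(n)$.

*Proof.* Let $(G,h)$ be an instance of the gap problem of Section 2. We may assume $E\ne\emptyset$. Set
$$k=N,\qquad\ell=\lceil4(\Delta+3)N/\beta\rceil,\qquad s_0=\ell(|E|+h)+X,\qquad\epsilon_0=\frac\beta{24\Delta},\qquad\gamma=\frac\beta{2\Delta+4}.$$
Since $|E|\le\Delta N$, we have $X\le\beta N\ell/4$ and $s_0\le(\Delta+2)N\ell$.

If $\mathrm{vc}(G)\le h$, then Lemma 5.1(a) gives a tree of size at most $s_0$ and depth at most $N+2\ell=O(N)$, with admissible nodes. If $\mathrm{vc}(G)\ge h+\beta N$, then by Lemma 5.1(b) every tree with error at most $\epsilon_0$ has size greater than
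$$\ell(|E|+h+3\beta N/4)\ge s_0+\beta N\ell/2\ge(1+\gamma)s_0.\tag{5.2}$$

For fixed $\eta$ and $t$, we have $D=O(\sqrt N)$ and $\Lambda=O(\log N)$. So (4.1) holds for some $m=2^{O(\sqrt N)}$. Taking $t=1$ and $s=s_0$, we get $n=2^{O(\sqrt N)}$ and $r=O(N)$. The reduction then takes time $2^{O(cN)+o(N)}$, which proves (a).

For (b), we amplify the gap by taking XORs, as in [Sav02, KST24]. For a partial Boolean function $f$ with nonempty domain, let $\lambda(f)$ be the least size of a tree that agrees with it. For functions on disjoint variables, with the product domain,
$$\lambda(f\oplus g)\ge\lambda(f)\lambda(g).\tag{5.3}$$

We prove this by induction on the size of the product domain. If a smallest tree for $f\oplus g$ is a leaf, both functions are constant. Otherwise its root queries a variable of, say, $f$. By minimality, this splits $f$ into restrictions $f_0,f_1$ with nonempty domains. The tree then has size at least $(\lambda(f_0)+\lambda(f_1))\lambda(g)\ge\lambda(f)\lambda(g)$.

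Fix $t\ge1$ with $(1+\gamma)^t\ge C$. Use the XOR of $t$ copies of $f_G$, the distribution $\mathcal D_G^t$, and the parameters
$$s=s_0^t,\qquad r=t(N+2\ell),\qquad\epsilon=\tfrac12(3\ell|E|)^{-t}.$$
On a yes-instance, stacking $t$ copies of the tree gives a tree in $\mathcal T_{s,r}$. Its nodes are products of $t$ admissible functions, so Theorem 4.2 applies.

On a no-instance, a tree with error at most $\epsilon$ is correct on the whole support of $\mathcal D_G^t$. By (5.2) and (5.3), its size exceeds $Cs$. Again $n=2^{O(\sqrt N)}$ and $r=O(N)$, which proves (b). ∎

*Remark 5.4 (Choice of representation).* In [BA24], the representation is usually the list of all neurons rather than one layer. Adding the other neurons to $\varphi$ preserves every probe and increases $m$ and $B$ only polynomially. For constant $\eta$, both lower bounds therefore hold under that convention too.

## 6 Extensions and future directions

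The results above leave three questions open.

- *The exact threshold.* For $m^{-1/2}\ll\eta<(\log m)^6m^{-1/2}$, our algorithm takes time $m^{O(\log\log m)}$ and we prove no lower bound. Where in this window does polynomial time end?
- *Larger trees.* For constant $\eta$ and a constant-factor allowance in size, the time lies between $m^{\Omega(\log m)}$ and $m^{O(\log^2m)}$. We do not know the right exponent, nor whether an output of size $\mathrm{poly}(s)$ permits polynomial time.
- *Trained networks.* Our hard networks are constructed, not trained. They show that a faster algorithm must use some property beyond the accuracy and norm of the probes. Does training supply such a property?

## A Deferred technical proofs

### A.1 Proof of the rank bound, Lemma 3.4

We apply the pattern matrix method [She11] to all $m$ diagonal blocks at once. The entries outside these blocks are small, which keeps the Frobenius norm small.

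Put $t=\lceil\kappa\rceil+1$, $a=\min\{t,\log(1/\eta)\}$ and $\theta=\frac43\,2^{-a}$. Then $2\le a\le t$, $2^{-t}\le\theta\le1/3$ and $\theta-\eta\ge2^{-a-2}$. By (1.1), we also have $ta\ge L^2$.

By Proposition 2.3, $D=\deg_\theta(t)$ is at least $c\sqrt{ta}$ for an absolute constant $c>0$. Fix an integer $b$ with $b^{c/2}\ge8$.

By linear programming duality, there is $\psi:\{0,1\}^t\to\mathbb R$ with
$$\mathbb E|\psi|=1,\qquad\mathbb E[\psi\cdot\mathrm{AND}]>\theta,\qquad\hat\psi(I)=0\text{ for }|I|<D,$$
where expectations are uniform. In particular, $|\hat\psi(I)|\le1$ for all $I$.

**A submatrix of $C_k$.** Identify $[k]$ with $[t]\times[b]\times\{0,1\}$. For $x\in\{0,1\}^{t\times b}$, take the column $P'=\{(i,j,x_{ij}):i\in[t],\,j\in[b]\}$. For $(\iota,\sigma)\in[b]^t\times\{0,1\}^t$, take the row $P$ that omits exactly the elements $(i,\iota_i,\sigma_i)$ for $i\in[t]$.

The corresponding entry is $\mathrm{AND}(x_\iota\oplus\sigma)$, where $x_\iota=(x_{i,\iota_i})_{i\in[t]}$. Let this submatrix have $n_1$ rows and $n_2$ columns. Let $\Psi$ be the matrix of the same shape with entries $\psi(x_\iota\oplus\sigma)$.

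**The operator norm of $\Psi$.** For a function $v$ of $x$, and with $I_\iota=\{(i,\iota_i):i\in I\}$,
$$\frac{(\Psi v)(\iota,\sigma)}{n_2}=\sum_{|I|\ge D}\hat\psi(I)\,(-1)^{\sum_{i\in I}\sigma_i}\,\hat v(I_\iota).$$
By Parseval's identity in $\sigma$, the mean square of this expression is at most $\mathbb E_\iota\sum_{|I|\ge D}\hat v(I_\iota)^2$. A fixed set of at least $D$ coordinates has the form $I_\iota$ with probability at most $b^{-D}$ over $\iota$. So the mean square is at most $b^{-D}\,\mathbb Ev^2$. Equivalently,
$$\|\Psi\|\le b^{-D/2}\sqrt{n_1n_2}.$$

**Conclusion.** Suppose that some matrix of rank at most $m$ is within $\eta$ of $I_m\otimes C_k$. Restrict it to the rows and columns above in every block, and call the result $R$. Entries in the diagonal blocks have square at most 2, and all other entries have square at most $\eta^2$. Hence
$$\|R\|_F^2\le n_1n_2(2m+\eta^2m^2)=n_1n_2\,m\,2^L.$$
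The trace norm of $R$ is at most $\sqrt m\,\|R\|_F$. Therefore
$$m\,n_1n_2(\theta-\eta)\le\langle R,I_m\otimes\Psi\rangle\le\sqrt m\,\|R\|_F\,\|\Psi\|\le m\,n_1n_2\,2^{L/2}b^{-D/2}.$$
It follows that
$$2^{L/2}\ge(\theta-\eta)\,b^{D/2}\ge2^{3\sqrt{ta}-a-2}\ge2^{\sqrt{ta}}\ge2^L.$$
This is impossible, since $L\ge1$. ∎

### A.2 Proof of the tree size bounds, Lemma 5.1

**Part (a).** The tree scans $x$, first over $[N]\setminus A$ in increasing order and then over $A$ in increasing order. It proceeds in three steps.

1. Scan until the first one, at a position $u$. If $[N]\setminus A$ is exhausted first, output 0, which is correct because $A$ is independent. Otherwise read $y_u$ from left to right, and output 0 at the first zero.
2. Resume the scan until the second one, at a position $v$. Output 0 if there is none, or if $\{u,v\}\notin E$. Otherwise read $y_v$ in the same way.
3. Resume the scan. Output 0 at a third one, and output 1 if there is none.

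This tree computes $f_G$ and has depth at most $N+2\ell$. At most $\ell(N-|A|)+\ell|E|$ nodes query $y$, and at most $N+N^2+N|E|$ nodes query $x$. The number of leaves is one more than the number of internal nodes, which gives the size bound.

At any node, the set of queried coordinates of $x$ is either $[j]\setminus A$ for some $j$, or $[N]\setminus A'$ for some $A'\subseteq A$. At most three of the answers are ones. A row $y_u$ is read only after seeing $x_u=1$, and the answers in that row say exactly that $\rho_u$ lies in some interval. So every node is $k$-admissible.

**Part (b).** For $i\in[\ell]$, let $E_i$ be the set of edges $e$ such that the tree is correct on all three inputs associated with $(e,i)$. Then
$$\sum_i|E\setminus E_i|\le3\epsilon\ell|E|.$$

Fix $i$ and $e=\{u,v\}\in E_i$. Flipping either $y_{u,i}$ or $y_{v,i}$ changes the tree's output at $p_e$, so the path of $p_e$ queries both. Call these two nodes, in the order visited, the *early* and *late* nodes of $e$.

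The rows queried at early nodes form a vertex cover of $E_i$. So there are at least $\mathrm{vc}(G)-|E\setminus E_i|$ early nodes.

Suppose that the late node of $e$ queries $y_{v,i}$, and that it is also the early or late node of some $e'\in E_i$. Then $v\in e'$. The input $p_{e'}$ reaches this node, so it has $y_{u,i}=1$, and therefore $u\in e'$. Thus $e'=e$. It follows that there are $|E_i|$ distinct late nodes, and none of them is an early node.

Hence at least $|E|+\mathrm{vc}(G)-2|E\setminus E_i|$ nodes query column $i$ of $y$. Summing over $i$ gives at least $\ell(|E|+\mathrm{vc}(G)-6\epsilon|E|)$ internal nodes, and the number of leaves is larger by one. ∎
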